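\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal G}
\newcommand{\toP}{\stackrel{\mathsf P}{\to}}

\title{On the Weak Law of Large Numbers\\ under conditioning on partial sums:\\ exact tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three weak laws of large numbers are proved for dependent, non-identically distributed summands $\xi_k$ with partial sums $S_n$, each with a converse. They sharpen three theorems of Akhmiarova and Veretennikov. The first concerns integrable summands. Under a tail condition weaker than Ces\`aro uniform integrability, $\E|S_n|/n\to0$ as soon as the signed averages $n^{-1}\sum_{k\le n}\E(\xi_k|S_{k-1})$ tend to zero in probability. The tail condition is necessary if this implication is to hold for all sequences obeying given tail bounds. The second describes the centred marginal laws for which every martingale difference sequence with these marginals satisfies the weak law. The answer is the same under the assumption $n^{-1}\sum_{k\le n}\E|\E(\xi_k|S_{k-1})|\to0$. The third needs no expectations. Given tail bounds and a monotone rate of decay for the averaged truncated conditional means, it decides whether all sequences obeying these bounds satisfy the weak law.

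\medskip\noindent
Keywords: law of large numbers; weak dependence; conditioning on partial sums; martingale differences; infinite expectations; necessary and sufficient conditions.
\end{abstract}

\section{Introduction}

Consider real random variables $\xi_1,\xi_2,\ldots$ with partial sums $S_0=0$, $S_n=\xi_1+\dots+\xi_n$. We say that the weak Law of Large Numbers (LLN) holds if $S_n/n\toP0$. Convergence in $L_1$ and random centerings will be considered as well.

For independent summands, necessary and sufficient conditions go back to Kolmogorov; the history is told in \cite{Seneta}. For dependent summands one usually compares $S_n$ with the sum of the conditional expectations of the $\xi_k$ given the whole past. Chow \cite{Chow} did this under uniform integrability. Chandra \cite{Chandra} and Gut \cite{Gut} used its Ces\`aro version. Truncated conditional means are treated in \cite[Theorem 2.13]{HH}, \cite{HongOh} and \cite{Sung}. Andrews \cite{Andrews} and Davidson \cite{Davidson} condition on a remote past. In these works the conditioning $\sigma$-fields increase, and the proofs rest on martingales.

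One may instead condition on the single number $S_{k-1}$. This appears in the central limit problem in Dvoretzky's paper \cite{Dvoretzky}, see also \cite{Klop}, and in large deviation bounds in \cite{Hayes}. The work closest to ours is that of Akhmiarova and Veretennikov \cite{AV}. Two of their three theorems use the whole past and require only that a \emph{signed} average of conditional means tend to zero \emph{in probability}. The remaining one uses only $S_{k-1}$, but requires convergence of an average of \emph{absolute values} in $L_1$.

\medskip

We show that the two advantages can be combined, and we find which tails permit this. For Ces\`aro uniformly integrable summands, and in fact under the weaker condition (U) below, the assumption
\begin{equation}\label{signed}
\frac1n\sum_{k=1}^n\E(\xi_k|S_{k-1})\toP0
\end{equation}
implies $\E|S_n|/n\to0$. For a class of sequences defined by integrable tail bounds, this implication is valid if and only if the bounds satisfy (U) (Theorem \ref{t1}). Under the original dependence assumption of \cite[Theorem 2]{AV} we determine the admissible centred marginal laws themselves (Theorem \ref{t2}). Without expectations, we find the exact relation between tail bounds and a monotone rate of convergence in the truncated form of (\ref{signed}) (Theorem \ref{t3}). The three theorems of \cite{AV} are special cases of these results.

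The direct parts use the telescoping method of \cite{AV}, applied here to the compensated sum, and an elementary tail inequality of the kind used by Rio \cite{Rio}. Most of the work lies in the converses, which require constructions for arbitrary tails.

\medskip

Section 2 contains the statements, each preceded by the earlier results with which it should be compared; those are called propositions. Section 3 contains the proofs, in the same order.

\section{Main results}

Throughout, $\G_0,\G_1,\ldots$ are sub-$\sigma$-fields of the underlying probability space. They are \emph{not} assumed to increase.

\begin{definition}
A tail function is a nonincreasing right-continuous function $\gamma:[0,\infty)\to[0,1]$ vanishing at infinity. A sequence $(\xi_k)$, on any probability space, is dominated by tail functions $(\gamma_k)$ if $\Prob(|\xi_k|>x)\le\gamma_k(x)$ for all $k\ge1$ and $x\ge0$.
\end{definition}

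For a given sequence one can always take $\gamma_k(x)=\Prob(|\xi_k|>x)$. For $0\le\delta\le1$ put
\[
H_k(\delta)=\int_0^\infty\min(\gamma_k(x),\delta)\,dx,\qquad
\hat H_k(\delta)=\int_0^k\min(\gamma_k(x),\delta)\,dx .
\]

\begin{definition}
A sequence $(\xi_k)$ is Ces\`aro uniformly integrable (CUI) if
\[
\sup_n\frac1n\sum_{k=1}^n\E|\xi_k|1(|\xi_k|>C)\to0,\qquad C\to\infty .
\]
\end{definition}

\begin{definition}
The $\sigma$-fields $(\G_n)$ track a sequence $(X_n)$ if there are $\G_n$-measurable random variables $Y_n$ with $(X_n-Y_n)/n\toP0$.
\end{definition}

\subsection{Theorem \ref{t1}}

The first theorem contains the following two results.

\begin{proposition}[{\cite[Theorem 1]{AV}; cf.\ \cite{Chow,Gut}}]\label{p1}
Let $(\xi_k)$ be CUI with zero means, and let $a_n=\sum_{k\le n}\E(\xi_k|\xi_1,\ldots,\xi_{k-1})$. Then $\E|S_n-a_n|/n\to0$. Consequently $a_n/n\toP0$ implies the LLN.
\end{proposition}

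\begin{proposition}[{\cite[Theorem 2]{AV}}]\label{p2}
Let $(\xi_k)$ be CUI with zero means, and let
\begin{equation}\label{abs}
\frac1n\sum_{k=1}^n\E|\E(\xi_k|S_{k-1})|\to0 .
\end{equation}
Then the LLN holds.
\end{proposition}

We replace CUI by the condition
\begin{equation}\tag{U}
\lim_{\delta\downarrow0}\ \sup_n\frac1n\sum_{k=1}^nH_k(\delta)=0
\qquad\text{and}\qquad H_n(1)=o(n).
\end{equation}
The tails of a CUI sequence satisfy (U), because $H_k(\delta)\le C\delta+\E|\xi_k|1(|\xi_k|>C)$ for every $C>0$. The converse is false: let $|\xi_k|=\sqrt k$ when $k$ is a perfect square, and $\xi_k=0$ otherwise. Like the assumptions in \cite{Davidson}, condition (U) lets each summand have its own scale.

\begin{theorem}\label{t1}
Let $(\gamma_k)$ be tail functions with finite integrals. For a sequence $(\xi_k)$ dominated by them, put $A_n=\sum_{k\le n}\E(\xi_k|\G_{k-1})$.

1. If {\rm(U)} holds and $(\G_n)$ tracks $(S_n-A_n)$, then $\E|S_n-A_n|/n\to0$.

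2. If {\rm(U)} holds, $(\G_n)$ tracks $(S_n)$ and $A_n/n\toP0$, then $\E|S_n|/n\to0$. In particular, {\rm(U)} and (\ref{signed}) imply $\E|S_n|/n\to0$.

3. If {\rm(U)} fails, there is a sequence with zero means, dominated by $(\gamma_k)$, such that
\[
\frac1n\E\Big|\sum_{k=1}^n\E(\xi_k|S_{k-1})\Big|\to0,\qquad\text{but}\qquad \frac1n\E|S_n|\not\to0 .
\]
Thus both 1 and 2 fail without {\rm(U)}, already for $\G_n=\sigma(S_n)$.
\end{theorem}

For $\G_n=\sigma(\xi_1,\ldots,\xi_n)$ the tracking assumptions are automatic, and we recover Proposition \ref{p1}. The new case is that of non-nested $\sigma$-fields. For $\G_n=\sigma(S_n)$ we obtain Proposition \ref{p2} with a weaker tail condition, a weaker dependence condition and convergence in $L_1$.

Condition (\ref{signed}) is strictly weaker than (\ref{abs}). Indeed, let $\theta$ be a symmetric random sign, $\xi_1=2\theta$, and $\xi_k=(-1)^k\theta$ for $k\ge2$. Then the sums in (\ref{signed}) are bounded, while the left side of (\ref{abs}) tends to $1$.

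The sums need only be known up to $o(n)$. For instance, a CUI sequence satisfies $\E|S_n-S_{n-l_n}|=o(n)$ whenever $0\le l_n\le n$ and $l_n=o(n)$. So part 2 applies to $\G_n=\sigma(S_{n-l_n})$. Rounding the sums gives a criterion for an individual sequence.

\begin{corollary}\label{c1}
Let $(\xi_k)$ have zero means and tails satisfying {\rm(U)}. The LLN holds if and only if there are positive numbers $h_n=o(n)$ such that $A_n/n\toP0$ for $\G_n=\sigma(\lfloor S_n/h_n+1/2\rfloor)$.
\end{corollary}

Part 3 has to be stated for tail bounds, and not for prescribed marginals. Suppose that $\xi_k=\pm c_k$, where the numbers $c_k=o(\sqrt k)$ are rationally independent. Then $S_n$ determines the whole past. So, for $\G_n=\sigma(S_n)$, the sequence $S_n-A_n$ is a martingale of $L_2$-norm $o(n)$, whether or not (U) holds.

\subsection{Theorem \ref{t2}}

Under the stronger assumption (\ref{abs}), the problem can be solved for prescribed marginals. Let $\zeta_k$ have law $\mu_k$, and write $\zeta_{k,n}=\zeta_k1(|\zeta_k|\le n)$. We shall use the classical degenerate convergence criterion.

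\begin{proposition}[{Kolmogorov; see \cite{Loeve}, \cite[Chapter 2]{HH}}]\label{p3}
Independent random variables with laws $\mu_k$ satisfy the LLN if and only if
\begin{equation}\label{kolm}
\sum_{k=1}^n\Prob(|\zeta_k|>n)\to0,\qquad
\frac1{n^2}\sum_{k=1}^n\Var\zeta_{k,n}\to0,\qquad
\frac1n\sum_{k=1}^n\E\zeta_{k,n}\to0 .
\end{equation}
\end{proposition}

Elton \cite{Elton} proved that all martingale difference sequences with a given common centred law satisfy the \emph{strong} law if and only if that law is in $L\log L$. The next theorem answers the corresponding question for the weak law and non-identical marginals. Put
\[
s_{k,n}=\E|\zeta_{k,n}-\E\zeta_{k,n}|,\qquad t_{k,n}=\E|\zeta_k|1(|\zeta_k|>n).
\]

\begin{theorem}\label{t2}
Let the laws $\mu_k$ have zero means. The following are equivalent.

{\rm(a)} Every sequence with marginals $(\mu_k)$ which satisfies (\ref{abs}) satisfies the LLN.

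{\rm(b)} Every martingale difference sequence with marginals $(\mu_k)$ satisfies the LLN.

{\rm(c)} The conditions (\ref{kolm}) hold, and
\begin{equation}\label{min}
\frac1n\sum_{k=1}^n\min(s_{k,n},t_{k,n})\to0 .
\end{equation}
\end{theorem}

Thus (c) is the weakest assumption on the marginals that can replace CUI in Proposition \ref{p2}. Condition (\ref{min}) does not follow from (\ref{kolm}). For $k\ge2$, let $\zeta_k$ be symmetric, with $|\zeta_k|=k^2$ with probability $k^{-2}$ and $|\zeta_k|=1$ otherwise. Then (\ref{kolm}) holds and (\ref{min}) fails. If the value $1$ is replaced by $0$ for odd $k$, and $|\zeta_k|\equiv1$ for even $k$, then (c) holds although CUI fails.

\subsection{Theorem \ref{t3}}

From now on the summands need not be integrable.

\begin{proposition}[{\cite[Theorem 3]{AV}; cf.\ \cite[Theorem 2.13]{HH}}]\label{p4}
Suppose that the functions $\psi_n(y)=\sum_{k\le n}y\,[\Prob(\xi_k>ny)+\Prob(\xi_k\le-ny)]$ are uniformly integrable on $[0,1]$ and tend to zero pointwise. Let
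\[
\tilde a_n=\sum_{k=1}^n\E\big(\xi_k1(|\xi_k|\le n)\,\big|\,\xi_1,\ldots,\xi_{k-1}\big).
\]
If $\tilde a_n/n\toP0$, then the LLN holds.
\end{proposition}

Put
\[
\hat\xi_k=\xi_k1(|\xi_k|\le k),\qquad \hat A_n=\sum_{k=1}^n\E(\hat\xi_k|\G_{k-1}).
\]
By a \emph{rate} we mean a nonincreasing sequence $(\delta_n)_{n\ge0}$ in $[0,1]$ tending to zero. Consider the conditions
\begin{gather}
\kappa_n:=\frac2{n^2}\sum_{k=1}^n\int_0^nx\gamma_k(x)\,dx\to0,\tag{K}\\
\frac1n\sum_{k=1}^n\hat H_k(\delta_{k-1})\to0.\tag{T}
\end{gather}

\begin{theorem}\label{t3}
Let $(\gamma_k)$ be arbitrary tail functions and let $(\delta_n)$ be a rate.

1. Let {\rm(K)} and {\rm(T)} hold, and let $(\xi_k)$ be dominated by $(\gamma_k)$. Suppose that there are $\G_n$-measurable $Y_n$ with
\[
\E\min\big(|S_n-\hat A_n-Y_n|/n,\,1\big)\le\delta_n,\qquad n\ge1 .
\]
Then $(S_n-\hat A_n)/n\toP0$.

2. Let all $\delta_n$ be positive. The LLN holds for every sequence dominated by $(\gamma_k)$ and satisfying
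\begin{equation}\label{rate}
\E\min\Big(\Big|\frac1n\sum_{k=1}^n\E(\hat\xi_k|S_{k-1})\Big|,\,1\Big)\le\delta_n,\qquad n\ge1,
\end{equation}
if and only if {\rm(K)} and {\rm(T)} hold.
\end{theorem}

Proposition \ref{p4} follows from part 1 with $\G_n=\sigma(\xi_1,\ldots,\xi_n)$, $Y_n=S_n-\hat A_n$ and $\delta_n=0$. Indeed, its assumptions give $\kappa_n=2\int_0^1\psi_n(y)\,dy\to0$, and $\E|\tilde a_n-\hat A_n|/n\to0$ by (\ref{tau}) below.

For a common tail bound, part 2 shows when the whole past can be replaced by the sum without assuming any rate.

\begin{corollary}\label{c2}
Let $\gamma_k=\gamma$ for all $k$, where $x\gamma(x)\to0$ as $x\to\infty$. The convergence $n^{-1}\sum_{k\le n}\E(\hat\xi_k|S_{k-1})\toP0$ implies the LLN for all dominated sequences if and only if $\int_0^\infty\gamma(x)\,dx<\infty$.
\end{corollary}

When the integral diverges, (T) says how fast the convergence must be. For example, let $\gamma(x)\sim1/(x\log x)$ and $\delta_n=(n+1)^{-\beta}$ with $0<\beta\le1$. Then $\hat H_k(\delta_{k-1})\to\log(1/\beta)$. So the exponent $\beta=1$ in (\ref{rate}) suffices for the LLN, and no smaller one does.

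\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}

{\bf 0.} Let $X$ be integrable with $\Prob(|X|>x)\le\gamma(x)$, and put $H(\delta)=\int_0^\infty\min(\gamma(x),\delta)\,dx$. For every random variable $Z$ with values in $[0,1]$ and every $\sigma$-field $\G$,
\begin{equation}\label{key}
\E|X|Z\le H(\E Z),\qquad \E|X-\E(X|\G)|Z\le2H(\E Z).
\end{equation}
The first bound follows from $\E|X|Z=\int_0^\infty\E Z1(|X|>x)\,dx$. For the second, note that $\E|\E(X|\G)|Z\le\E[|X|\,\E(Z|\G)]$ and apply the first bound to $\E(Z|\G)$.

Also, under (U),
\begin{equation}\label{ces}
\varepsilon_k\in[0,1],\ \varepsilon_k\to0\quad\Longrightarrow\quad\frac1n\sum_{k=1}^nH_k(\varepsilon_k)\to0,
\end{equation}
because for each $\delta>0$ all but finitely many $\varepsilon_k$ are at most $\delta$.

\medskip\noindent
{\bf 1.} We prove part 1. Put $M_n=S_n-A_n$ and $d_k=\xi_k-\E(\xi_k|\G_{k-1})$. Choose $\G_n$-measurable $Y_n$ with $(M_n-Y_n)/n\toP0$ and $Y_0=0$. Let
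\[
Z_k=\min\big(1,\,(|M_{k-1}-Y_{k-1}|+|d_k|)/k\big).
\]
Since $\E|d_k|\le2H_k(1)=o(k)$, we have $\E Z_k\to0$.

The convex function $\varphi(x)=\sqrt{1+x^2}-1$ satisfies $|\varphi'|\le1$ and $|\varphi''|\le1$. Hence, for $k\le n$,
\[
\varphi\Big(\frac{M_k}n\Big)-\varphi\Big(\frac{M_{k-1}}n\Big)
=\frac{d_k}n\int_0^1\varphi'\Big(\frac{M_{k-1}+td_k}n\Big)dt
\le\frac{d_k}n\varphi'\Big(\frac{Y_{k-1}}n\Big)+\frac2n|d_k|Z_k .
\]
The first term on the right has zero mean, as $\varphi'(Y_{k-1}/n)$ is bounded and $\G_{k-1}$-measurable. Sum over $k$ and use Jensen's inequality, (\ref{key}) and (\ref{ces}):
\[
\varphi(\E|M_n|/n)\le\E\varphi(M_n/n)\le\frac4n\sum_{k=1}^nH_k(\E Z_k)\to0 .
\]
This proves part 1.

\medskip\noindent
{\bf 2.} Under the assumptions of part 2, any sequence $(Y_n)$ which tracks $(S_n)$ also tracks $(S_n-A_n)$. By part 1, $S_n/n\toP0$. For every $\varepsilon>0$, (\ref{key}) and (U) give
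\[
\frac1n\E|S_n|\le\varepsilon+\frac1n\sum_{k=1}^nH_k\big(\Prob(|S_n|>\varepsilon n)\big)=\varepsilon+o(1).
\]
This proves part 2.

\medskip\noindent
{\bf 3.} The counterexamples will have the form $S_n=W+\theta R_n$. Here $\theta$ is a random sign and $(R_n)$ is a nonnegative integer path encoded in the small variable $W$. The sum hides $\theta$ exactly when $R_n=0$. Therefore the conditional means record all moves of the path except its departures from zero. We first build a path which climbs to a prescribed height while its recorded moves cancel.

\begin{lemma}\label{l1}
Let $0\le r<N$ be integers, and let $e_a,\ldots,e_b\in\{0,\ldots,N\}$ have sum at least $13N$. There are integers $R_{a-1}=r,\ R_a,\ldots,\ R_b=N$ in $[0,N]$ such that $|R_k-R_{k-1}|\le e_k$ and the sums
\[
D_n=\sum_{k=a}^n(R_k-R_{k-1})1(R_{k-1}>0),\qquad a\le n\le b,
\]
satisfy $|D_n|\le N$ and $D_b=0$.
\end{lemma}

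\begin{proof}
Divide $\{a,\ldots,b\}$ into consecutive intervals $I_1,\ldots,I_4$. The first three are successively the shortest ones on which the $e_k$ sum to at least $N$, $6N$ and $N$. These three sums total less than $11N$, so the sum over $I_4$ exceeds $2N$.

For $k\in I_2$ with $e_k>0$ put
\[
u_k=\sum_{i\in I_2,\ i\le k}e_i,\qquad J_k=[u_k-e_k,\,u_k+e_k).
\]
The intervals $J_k$ cover $[0,6N)$. As in Vitali's covering lemma, repeatedly choose a longest interval disjoint from those already chosen. This gives a disjoint family $(J_k)_{k\in\Lambda}$ whose concentric threefold enlargements cover $[0,6N)$. Hence $\sum_{k\in\Lambda}e_k\ge N$, and we can choose integers $0\le v_k\le e_k$ with $\sum_{k\in\Lambda}v_k=N-r-1$. If $k<l$ belong to $\Lambda$, disjointness gives $u_l-e_l\ge u_k+e_k$, that is,
\begin{equation}\label{room}
\sum_{k<i<l}e_i\ge e_k\ge v_k .
\end{equation}

On $I_1\cup I_2\cup I_3$ set $R_k=R_{k-1}+v_k$ for $k\in\Lambda$, and $R_k=(R_{k-1}-e_k)^+$ otherwise. The path is at zero at the end of $I_1$. By (\ref{room}) and induction, it is at zero just before each $k\in\Lambda$. It is also at zero at the end of $I_3$. On $I_4$, wait for the first $k$ with $e_k>0$, move to $1$ at that time, and afterwards set $R_k=\min(N,R_{k-1}+e_k)$. The remaining $e_k$ sum to more than $N$, so $R_b=N$.

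The sum $L_n=\sum_{k=a}^nR_k1(R_{k-1}=0)$ of the departures from zero is nondecreasing, and $L_b=(N-r-1)+1=N-r$. Thus $D_n=R_n-(r+L_n)$ is a difference of two numbers in $[0,N]$, and $D_b=0$.
\end{proof}

\noindent
{\bf 4.} Next we run such paths on disjoint events of small probability, one event at a time.

\begin{lemma}\label{l2}
Let $(\gamma_k)$ be any tail functions, and let $(\delta_n)$ be a positive rate for which {\rm(T)} fails. There is a sequence of symmetric random variables, dominated by $(\gamma_k)$ and with $|\xi_k|\le k$, for which the LLN fails, while $A_n=\sum_{k\le n}\E(\xi_k|S_{k-1})$ satisfies
\[
\Prob(A_n\ne0)\le\delta_n,\qquad|A_n|\le2n,\qquad n\ge1 .
\]
\end{lemma}

\begin{proof}
Since (T) fails, some $\gamma_{k_0}$ is not identically zero. By right-continuity, we can fix $\varepsilon\in(0,1/2)$ with $q:=\gamma_{k_0}(\varepsilon)>0$.

\smallskip
\emph{Step sizes.} Let $p_k$ be the largest number of the form $2^{-i}$, $i=0,1,\ldots$, not exceeding $\delta_{k-1}$. Take independent $\eta_k\in\{0,\ldots,k\}$ with
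\[
\Prob(\eta_k\ge i)=\min(\gamma_k(i)/p_k,\,1),\qquad1\le i\le k .
\]
Then
\[
p_k\E\eta_k=\sum_{i=1}^k\min(\gamma_k(i),p_k)\ge\hat H_k(p_k)-p_k\ge\tfrac12\hat H_k(\delta_{k-1})-p_k .
\]
As $p_k\to0$, the Ces\`aro means of $p_k\E\eta_k$ do not tend to zero. Hence there are $c\in(0,1)$ and an infinite set $\mathcal N$ of powers of two such that
\begin{equation}\label{budget}
\sum_{N/2<k\le N}p_k\E\eta_k\ge cN,\qquad N\in\mathcal N .
\end{equation}
We may discard finitely many elements of $\mathcal N$. In particular, assume that $N/2\ge k_0$ and $p_{N/2+1}\le1/2$ for all $N\in\mathcal N$.

\smallskip
\emph{Blocks.} Fix $N\in\mathcal N$ and split $(N/2,N]$ into maximal intervals of integers on which $p_k$ is constant. Since $\E\eta_k\le N$, each such interval can be cut into consecutive blocks $I$ with
\[
26N\le\sum_{k\in I}\E\eta_k<27N
\]
and a remainder with sum less than $26N$. Different intervals carry different powers of two. So the remainders contribute at most $52Np_{N/2+1}=o(N)$ to (\ref{budget}).

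Write $p_I$ for the value of $p_k$ on the block $I$. It follows that $\sum_Ip_I\ge c/28$ for large $N\in\mathcal N$; discard the other $N$. As each $p_I\le1/2$, we can retain a subfamily of blocks with
\[
c/28\le\sum_Ip_I\le1 .
\]
Choose events $G_I$ with $\Prob(G_I)=p_I$, independent of $(\eta_k)$ and disjoint for blocks belonging to the same $N$.

The sum $\Sigma_I=\sum_{k\in I}\eta_k$ has mean $m\ge26N$ and variance at most $Nm$. By Chebyshev's inequality, $\Prob(\Sigma_I<13N)\le4N/m<1/2$. Thus $G_I'=G_I\cap\{\Sigma_I\ge13N\}$ has probability at least $p_I/2$.

\smallskip
\emph{The path.} Set $R_0=0$. If $I\subset(N/2,N]$ is a retained block and $G_I'$ occurs, let $R$ follow on $I$ a path from Lemma \ref{l1}, with $e_k=\eta_k$ and with $r$ equal to its current value. (Fix one such path for each possible set of data.) At all other times $R$ does not move. At most one block is used for each $N$. So the value $r$ is either $0$ or a smaller element of $\mathcal N$, and Lemma \ref{l1} is applicable.

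We have $R_k=0$ for $k\le k_0$, $|R_k-R_{k-1}|\le k$, and
\[
\Prob(|R_k-R_{k-1}|>x)\le p_k\Prob(\eta_k\ge\lfloor x\rfloor+1)\le\gamma_k(x).
\]
The sum $D_n=\sum_{k\le n}(R_k-R_{k-1})1(R_{k-1}>0)$ vanishes unless $n$ and $n+1$ lie in the same retained block $I$ and $G_I$ occurs. In that case $|D_n|\le N<2n$. Therefore
\begin{equation}\label{R}
\Prob(D_n\ne0)\le p_{n+1}\le\delta_n,\qquad|D_n|\le2n,\qquad\Prob(R_N=N)\ge c/56\quad(N\in\mathcal N).
\end{equation}

\smallskip
\emph{Encoding.} Any random sequence of integers can be realized, in law, as a Borel function of one variable $V$ uniform on $(0,1)$. Realize $(R_k)$ in this way. Let $\theta,\theta'$ be symmetric signs and let $\chi$ be a Bernoulli variable with mean $q$, where $V,\theta,\theta',\chi$ are independent. Put
\[
W=\varepsilon\chi\theta'V,\qquad R_k'=\chi R_k .
\]
Each $R_k'$ is a Borel function of $W$. Define $\xi_k=S_k-S_{k-1}$, where
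\[
S_k=0\quad(k<k_0),\qquad S_k=W+\theta R_k'\quad(k\ge k_0).
\]
Then $\xi_{k_0}=W$, and $\Prob(|W|>x)\le q1(x<\varepsilon)\le\gamma_{k_0}(x)$. For $k>k_0$ we have $\xi_k=\theta(R_k'-R_{k-1}')$. Thus the sequence is dominated by $(\gamma_k)$, and its terms are symmetric with $|\xi_k|\le k$.

For $k\le k_0$ we have $\E(\xi_k|S_{k-1})=0$. For $k>k_0$, the integer nearest to $S_{k-1}$ is $\theta R_{k-1}'$, because $|W|<1/2$. Hence $\sigma(S_{k-1})$ is generated by $W$ and $\theta1(R_{k-1}'>0)$. Since $\theta$ is independent of $W$,
\[
\E(\xi_k|S_{k-1})=\theta(R_k'-R_{k-1}')1(R_{k-1}'>0).
\]
So $A_n=\theta\chi D_n$, and the bounds on $A_n$ follow from (\ref{R}). Finally, $\Prob(|S_N|\ge N-1/2)\ge qc/56$ for all $N\in\mathcal N$, so the LLN fails.
\end{proof}

\noindent
{\bf 5.} We turn to part 3. Suppose that no sequence as described there exists; we shall derive (U). Take first independent symmetric $\xi_k$ with $\Prob(|\xi_k|>x)=\gamma_k(x)$. Their conditional means vanish, so $\E|S_n|=o(n)$. Hence
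\[
H_n(1)=\E|\xi_n|\le\E|S_n|+\E|S_{n-1}|=o(n).
\]
By Proposition \ref{p3}, $\pi_n:=\sum_{k\le n}\gamma_k(n)\to0$.

Let $B_k$ be the event that $k$ is the only index in $\{1,\ldots,n\}$ with $|\xi_k|>n$. These events are disjoint. Changing the sign of $\xi_k$ shows that $\E|S_n|1_{B_k}\ge\E|\xi_k|1_{B_k}$. By independence,
\[
\E|S_n|\ge(1-\pi_n)\sum_{k=1}^n\E|\xi_k|1(|\xi_k|>n).
\]
Thus $\sum_{k\le n}\int_n^\infty\gamma_k(x)\,dx=o(n)$. Also $\sum_{k\le n}\int_k^n\gamma_k(x)\,dx\le\int_1^n\pi_{\lfloor x\rfloor}\,dx=o(n)$. Together these give
\begin{equation}\label{far}
\sum_{k=1}^n\int_k^\infty\gamma_k(x)\,dx=o(n).
\end{equation}

\noindent
{\bf 6.} Suppose that the first half of (U) fails. By monotonicity, there is $c>0$ such that $\sup_nn^{-1}\sum_{k\le n}H_k(\delta)>c$ for all $\delta\in(0,1]$. For each fixed $n$ this average tends to zero as $\delta\downarrow0$. So we can choose $0=n_0<n_1<\cdots$ and $\varepsilon_j\downarrow0$ in $(0,1]$ with
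\[
\sum_{k\le n_j}H_k(\varepsilon_j)>cn_j,\qquad j\ge1 .
\]
Put $\delta_{k-1}=\varepsilon_j$ for $n_{j-1}<k\le n_j$. Then $\delta_{k-1}\ge\varepsilon_j$ for all $k\le n_j$, and (\ref{far}) gives
\[
\sum_{k\le n_j}\hat H_k(\delta_{k-1})\ge cn_j-o(n_j).
\]
Thus (T) fails. Lemma \ref{l2} provides a dominated sequence with zero means for which $\E|A_n|/n\le2\delta_n\to0$ and the LLN fails. This contradicts the supposition of step 5 and proves part 3. \hfill QED

\medskip\noindent
{\bf Proof of Corollary \ref{c1}.} Sufficiency follows from part 2 with $Y_n=h_n\lfloor S_n/h_n+1/2\rfloor$. If the LLN holds, choose positive $h_n=o(n)$ such that the events $B_n=\{-h_n/2\le S_n<h_n/2\}$ satisfy $\Prob(B_n^c)\to0$. The conditional expectation given $\G_n$ is constant on $B_n$, and $\E\xi_{n+1}=0$. Hence, by (\ref{key}),
\[
\E|\E(\xi_{n+1}|\G_n)|\le|\E\xi_{n+1}1_{B_n}|+\E|\xi_{n+1}|1_{B_n^c}\le2H_{n+1}(\Prob(B_n^c)).
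\]
Now (\ref{ces}) gives $\E|A_n|/n\to0$. \hfill QED

\subsection{Proof of Theorem \ref{t2}}

{\bf 0.} Martingale differences satisfy $\E(\xi_k|S_{k-1})=0$, so (a) implies (b).

Here and in the next subsection we use $f(x)=x^2/(1+x^2)$. It satisfies $0\le f\le1$, $|f'|\le1$ and $|f''|\le2$. Consequently
\begin{equation}\label{taylor}
f(x+y+z)-f(x)\le f'(x)y+y^2+\min(|z|,1).
\end{equation}
Moreover, $\E f(X_n)\to0$ implies $X_n\toP0$.

\medskip\noindent
{\bf 1.} We show that (c) implies (a). Fix $n$, and for $k\le n$ put
\[
d_k=\xi_k1(|\xi_k|\le n)-\E\zeta_{k,n},\qquad z_k=\xi_k1(|\xi_k|>n),\qquad M_k=S_k-\sum_{j\le k}\E\zeta_{j,n}.
\]
Then $M_k=M_{k-1}+d_k+z_k$, and $M_{k-1}$ is a function of $S_{k-1}$. We have $\E|d_k|=s_{k,n}$. Since $\E\xi_k=0$, we also have $d_k=\xi_k-(z_k-\E z_k)$. Therefore
\[
\E|\E(d_k|S_{k-1})|\le2\min(s_{k,n},t_{k,n})+\E|\E(\xi_k|S_{k-1})| .
\]
Apply (\ref{taylor}) to each increment of $f(M_k/n)$ and sum:
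\[
\E f(M_n/n)\le\frac1n\sum_{k=1}^n\E|\E(d_k|S_{k-1})|+\frac1{n^2}\sum_{k=1}^n\Var\zeta_{k,n}+\sum_{k=1}^n\Prob(|\zeta_k|>n).
\]
The right side tends to zero by (\ref{abs}), (\ref{kolm}) and (\ref{min}). The third condition in (\ref{kolm}) now gives the LLN.

\medskip\noindent
{\bf 2.} Assume (b). Independent centred variables are martingale differences, so (\ref{kolm}) holds by Proposition \ref{p3}. To obtain (\ref{min}), consider the distance from the truncation to the affine functions,
\[
\Delta_{k,n}=\inf_{\alpha,\beta\in\mathbb R}\E|\zeta_{k,n}-\alpha-\beta\zeta_k| .
\]
We claim that, whenever $p:=\Prob(|\zeta_k|>n)\le1/2$,
\begin{equation}\label{dist}
\Delta_{k,n}\ge\tfrac14\min(s_{k,n},t_{k,n})-np/2 .
\end{equation}
Write $X=\zeta_{k,n}-\alpha-\beta\zeta_k$ and $B=\{|\zeta_k|\le n\}$.

Suppose that $|1-\beta|\ge1/2$. Let $w$ be the point of $[-n,n]$ nearest to $\alpha/(1-\beta)$. Then
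\[
\E|X|\ge\tfrac12\E|\zeta_k-w|1_B\ge\tfrac12\big(\E|\zeta_{k,n}-w|-np\big)\ge\tfrac14s_{k,n}-np/2 .
\]
Suppose that $|1-\beta|<1/2$. Then $|X|\ge(|\alpha|-n/2)^+$ on $B$, and $|X|\ge|\zeta_k|/2-|\alpha|$ on $B^c$. Since $1-p\ge p$,
\[
\E|X|\ge(1-p)(|\alpha|-n/2)^++\tfrac12t_{k,n}-p|\alpha|\ge\tfrac12t_{k,n}-np/2 .
\]
This proves (\ref{dist}).

\medskip\noindent
{\bf 3.} Suppose that (\ref{min}) fails. By (\ref{dist}) and the first condition in (\ref{kolm}), there are $c>0$ and $0=n_0<n_1<\cdots$ such that
\[
\sum_{k\le n_j}\Delta_{k,n_j}\ge cn_j,\qquad\sum_{k\le n_{j-1}}\E|\zeta_k|\le cn_j/4,\qquad j\ge1 .
\]
For $n_{j-1}<k\le n_j$, the Hahn--Banach theorem in $L_1(\mu_k)$ gives a Borel function $g_k$ with $|g_k|\le1$ and
\[
\int g_k\,d\mu_k=\int xg_k(x)\,d\mu_k=0,\qquad\int_{|x|\le n_j}xg_k(x)\,d\mu_k=\Delta_{k,n_j}.
\]
Since $\Delta_{k,n}\le\E|\zeta_k|$, it follows that
\begin{equation}\label{drift}
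\sum_{k\le n_j}\int_{|x|\le n_j}xg_k(x)\,d\mu_k\ge cn_j/2 .
\end{equation}

The measures $(1\pm g_k)\mu_k$ are probability laws with zero means. Take a symmetric sign $\theta$. Given $\theta$, let the $\xi_k$ be independent with laws $(1+\theta g_k)\mu_k$. Then $\xi_k$ has law $\mu_k$, and $\E(\xi_k|\theta,\xi_1,\ldots,\xi_{k-1})=0$.

By (b), the LLN holds for this sequence, and hence also conditionally on $\theta=1$. By Proposition \ref{p3}, the third condition in (\ref{kolm}) holds for the laws $(1+g_k)\mu_k$. It holds for the laws $\mu_k$ too. Subtracting, we contradict (\ref{drift}). Thus (b) implies (c). \hfill QED

\subsection{Proof of Theorem \ref{t3}}

{\bf 1.} We first show that, for a dominated sequence, (K) implies
\begin{equation}\label{tau}
\tau_n:=\frac1n\sum_{k=1}^n\E\min(|\xi_k|,n)1(|\xi_k|>k)\to0 .
\end{equation}
The $k$-th expectation is at most
\[
k\gamma_k(k)+\int_k^n\gamma_k(x)\,dx\le2\int_{k/2}^n\gamma_k(x)\,dx .
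\]
For $x\ge1/2$ and $m=\lfloor2x\rfloor$ we have $x\le m\le2x$. Monotonicity of the tails gives
\[
\kappa_m\ge\frac{x^2}{m^2}\sum_{k\le m}\gamma_k(x)\ge\frac14\sum_{k\le m}\gamma_k(x).
\]
Hence $\tau_n\le8n^{-1}\int_{1/2}^n\kappa_{\lfloor2x\rfloor}\,dx\to0$.

\medskip\noindent
{\bf 2.} We prove part 1. Put $M_n=S_n-\hat A_n$ and $d_k=\hat\xi_k-\E(\hat\xi_k|\G_{k-1})$, so that
\[
M_k=M_{k-1}+d_k+\xi_k1(|\xi_k|>k).
\]
Let $Y_0=Z_0=0$ and $Z_k=\min(|M_k-Y_k|/k,1)$ for $k\ge1$. For $k\le n$,
\[
|f'(M_{k-1}/n)-f'(Y_{k-1}/n)|\le2Z_{k-1},\qquad\E f'(Y_{k-1}/n)d_k=0 .
\]
The tail of $\hat\xi_k$ is bounded by $\gamma_k(x)1(x<k)$, and $\E Z_{k-1}\le\delta_{k-1}$. So (\ref{key}) yields
\[
|\E f'(M_{k-1}/n)d_k|\le4\hat H_k(\delta_{k-1}).
\]
Also,
\[
\E d_k^2\le\E\hat\xi_k^2\le\E\min(\xi_k^2,n^2)\le2\int_0^nx\gamma_k(x)\,dx .
\]
Summing (\ref{taylor}) over the increments of $f(M_k/n)$, we obtain
\[
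\E f(M_n/n)\le\frac4n\sum_{k=1}^n\hat H_k(\delta_{k-1})+\kappa_n+\tau_n\to0 .
\]
This proves part 1.

\medskip\noindent
{\bf 3.} We prove part 2. If (K), (T) and (\ref{rate}) hold, apply part 1 with $\G_n=\sigma(S_n)$ and $Y_n=S_n$. It gives $(S_n-\hat A_n)/n\toP0$, while (\ref{rate}) gives $\hat A_n/n\toP0$. So the LLN holds.

If (K) fails, take independent symmetric summands with tails exactly $\gamma_k$. The left side of (\ref{rate}) is then zero, and
\[
\kappa_n=\sum_{k=1}^n\Prob(|\xi_k|>n)+\frac1{n^2}\sum_{k=1}^n\Var\big(\xi_k1(|\xi_k|\le n)\big).
\]
By Proposition \ref{p3}, the LLN fails.

If (T) fails, take the sequence from Lemma \ref{l2}. For it $\hat\xi_k=\xi_k$, so the left side of (\ref{rate}) is at most $\Prob(A_n\ne0)\le\delta_n$. Again the LLN fails. \hfill QED

\medskip\noindent
{\bf Proof of Corollary \ref{c2}.} Here $\kappa_n=2n^{-1}\int_0^nx\gamma(x)\,dx\to0$, so (K) holds. If $\gamma$ is integrable, then (T) holds for every rate, by dominated convergence. A sequence whose averaged truncated conditional means tend to zero in probability satisfies (\ref{rate}) with some positive rate. So it satisfies the LLN.

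If $\gamma$ is not integrable, put $\delta_{k-1}=\big(1+\int_0^k\gamma(x)\,dx\big)^{-1}$. This is a positive rate, and
\[
\hat H_k(\delta_{k-1})\ge\delta_{k-1}\int_0^k\gamma(x)\,dx\to1 .
\]
Thus (T) fails, and Lemma \ref{l2} gives a counterexample. \hfill QED

\begin{thebibliography}{99}

\bibitem{AV} A.T. Akhmiarova, A.Yu. Veretennikov, On the law of large numbers for non-equally distributed weakly dependent random variables (in Russian), Teor. Veroyatnost. i Primenen. 70(2) (2025), 211--227; arXiv:2405.17850. Theorem numbers refer to the arXiv version.

\bibitem{Andrews} D.W.K. Andrews, Laws of large numbers for dependent non-identically distributed random variables, Econometric Theory 4 (1988), 458--467.

\bibitem{Chandra} T.K. Chandra, Uniform integrability in the Ces\`aro sense and the weak law of large numbers, Sankhy\=a Ser. A 51 (1989), 309--317.

\bibitem{Chow} Y.S. Chow, On the $L_p$-convergence for $n^{-1/p}S_n$, $0<p<2$, Ann. Math. Statist. 42 (1971), 393--394.

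\bibitem{Davidson} J. Davidson, An $L_1$-convergence theorem for heterogeneous mixingale arrays with trending moments, Statist. Probab. Lett. 16 (1993), 301--304.

\bibitem{Dvoretzky} A. Dvoretzky, Asymptotic normality for sums of dependent random variables, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. 2, 1972, 513--535.

\bibitem{Elton} J. Elton, A law of large numbers for identically distributed martingale differences, Ann. Probab. 9 (1981), 405--412.

\bibitem{Gut} A. Gut, The weak law of large numbers for arrays, Statist. Probab. Lett. 14 (1992), 49--52.

\bibitem{HH} P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

\bibitem{Hayes} T.P. Hayes, A large-deviation inequality for vector-valued martingales, manuscript, 2005.

\bibitem{HongOh} D.H. Hong, K.S. Oh, On the weak law of large numbers for arrays, Statist. Probab. Lett. 22 (1995), 55--57.

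\bibitem{Klop} A. K\l opotowski, A remark on the conditioning in limit theorems for dependent random vectors in $R^d$, Banach Center Publ. 6 (1980), 175--177.

\bibitem{Loeve} M. Lo\`eve, Probability Theory I, 4th ed., Springer, New York, 1977.

\bibitem{Rio} E. Rio, Covariance inequalities for strongly mixing processes, Ann. Inst. H. Poincar\'e Probab. Statist. 29 (1993), 587--597.

\bibitem{Seneta} E. Seneta, A tricentenary history of the law of large numbers, Bernoulli 19 (2013), 1088--1121.

\bibitem{Sung} S.H. Sung, Weak law of large numbers for arrays, Statist. Probab. Lett. 38 (1998), 101--105.

\end{thebibliography}

\end{document}
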